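\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\title{Approximately Stable Data Placement With Budgeted Payments on Metric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\lm}{l_{\max}}

\begin{document}
\maketitle

\begin{abstract}
We study data placement among selfish clients who own caches and have budgets for paying one another. Every object is also available from an origin server, and there are no installation costs. A placement with payments is $\alpha$-stable if no group of clients can leave with its own caches and budgets and make all its members better off, once their new access costs are multiplied by $\alpha$. We prove that every metric network, with any number of clients, any object lengths and any budgets, has a $172$-stable outcome that exceeds each cache capacity by at most $3\lm$, where $\lm$ is the largest object length. An $O(1)$-stable outcome with blow-up at most $(3+\varepsilon)\lm$ can be computed in polynomial time if the number of clients is constant, or all budgets are zero, or all are unlimited. In general the task is PPAD-hard, whatever the two constants. A blow-up of order $\lm$ is necessary, and on non-metric networks with $M$ clients the capacities may have to be multiplied by $\Theta(\log M)$. The main tool is a rounding theorem for metric networks that preserves the cost of \emph{every} client up to a constant factor, with only additive blow-up.
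\end{abstract}

\section{Introduction}
The storage of a peer-to-peer network belongs to its users. A replication scheme that minimizes the total access cost may fill one user's cache with content that only others want. That user can leave, and so can any community that would do better with a network of its own. Payments can persuade such users to stay, but only as far as those who benefit can afford them.

In the \emph{data placement} problem (DP)~\cite{BRS}, clients with limited caches request objects, and each request is served by the nearest replica. Angel, Bampis, Pollatos and Zissimopoulos~\cite{ABPZ} minimize the total cost for a constant number of clients, with an additive blow-up of $\varepsilon\lm$ in the capacities. They close by asking about extensions in which each client has a budget for paying others to replicate objects, and they leave the model open.

We formalize their question through the \emph{core}: the placement and the payments should leave no group with a reason to secede. With unlimited budgets, only the total cost of a group matters. With limited budgets, a gain for one client cannot always compensate a loss for another, so a guarantee on the total cost is no longer enough.

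\vspace{8pt}
\noindent\textbf{Our contributions.}
Throughout, objects have origin servers and installation costs are zero. Our main result is that every metric network has a constant-factor stable outcome with additive blow-up $3\lm$, for all budgets (Theorem~\ref{thm:main}). It rests on a rounding theorem (Theorem~\ref{thm:round}) that gives each client separately the kind of guarantee that Baev, Rajaraman and Swamy~\cite{BRS} give for the sum of the costs, with larger constants.

We then ask when such an outcome can be found efficiently. This is possible for a constant number of clients, as in~\cite{ABPZ}. It is also possible for any number of clients if the budgets are all zero or all unlimited. For arbitrary budgets and arbitrarily many clients, it is PPAD-hard. Finally, two features of~\cite{ABPZ} do not survive the demand for stability, even with a constant number of clients. The blow-up cannot be lowered to $\varepsilon\lm$, and the metric assumption cannot be dropped. Table~\ref{tab} collects the results. We have not optimized the constants.

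\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|l||c|c|c|}
\hline
\textbf{Goal} & \textbf{factor} & \textbf{blow-up} & \textbf{status}\\
\hline\hline
\multicolumn{4}{|c|}{\textbf{Known results}}\\
\hline
total cost & 10 & $\lm$ & polynomial~\cite{BRS}\\
total cost, fixed $M$ $^*$ & 1 & $\varepsilon\lm$ & polynomial~\cite{ABPZ}\\
\hline
\multicolumn{4}{|c|}{\textbf{In this paper} (no installation costs)}\\
\hline
a cost bound for every client & 172 & $3\lm$ & polynomial\\
stability, any budgets & 172 & $3\lm$ & exists\\
\quad fixed $M$ & 173 & $3\lm$ & polynomial\\
\quad unlimited budgets & 172 & $3\lm$ & polynomial\\
\quad zero budgets & 860 & $(3+\varepsilon)\lm$ & polynomial\\
\quad arbitrary $M$ and budgets & any constant & $O(\lm)$ & PPAD-hard\\
stability, any budgets $^*$ & 2 & $O(\log M)(C_j+\lm)$ & exists\\
\hline
\end{tabular}
\caption{\label{tab}Results for non-uniform lengths. The network is metric except in rows marked $^*$.}
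\end{table}

\vspace{8pt}
\noindent\textbf{Related work.}
For the total cost in metric DP, see~\cite{BRS} and the recent improvement in~\cite{Etesami}. Parameterization by the number of caches is studied in~\cite{PS}. The filtering technique of Lin and Vitter~\cite{LV} bounds every access distance, but it multiplies the capacities by a constant larger than one. Our rounding starts from the clustering and pairing of centers used for $k$-median~\cite{CGTS,CL}. It matches fractional variables to constraints as in~\cite{LST}, and it uses geometrically shrinking radii, as does~\cite{KLS}. The new ingredient is a system of spare replicas that reuses the same three slots per cache at all distance scales.

Work on selfish replication has mostly considered unilateral deviations~\cite{Laoutaris,Pollatos}. Chun et al.~\cite{Chun} show that payments can support an optimal placement as a Nash equilibrium when caches have no capacities. Budgets appear in a non-cooperative edge caching game in~\cite{Sedghani}.

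With unlimited transfers, core allocations come from linear programming duality~\cite{Owen,GS}, and our treatment of that case is standard. Without transfers, the core is non-empty for divisible public goods~\cite{Foley}, and can be computed for certain utility classes~\cite{KP}. Approximate cores are known for committees, with a multiplicative loss in committee size~\cite{JMW}, and for clustering, where each agent has a single demand~\cite{CFLM}. Our algorithm for zero budgets uses the radii of Mettu and Plaxton~\cite{MP}, whose monotonicity underlies the cost shares of P\'al and Tardos~\cite{PT}. Our hardness proof uses the correspondence between games and Leontief economies of~\cite{CSVY}. We know of no earlier core guarantee for DP with limited budgets.

Section~2 gives the model and Section~3 the rounding theorem. Section~4 treats stability on metric networks, and Section~5 the non-metric case.

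\section{Problem definition}
There are a set $\M$ of $M$ clients and a set of $N$ objects. Object $o$ has length $l_o>0$. Client $j$ has a capacity $C_j$, a demand $w_{jo}$ for each object, and a budget $B_j$. Its distance to the cache of client $i$ is $d_{ij}$, and its distance to the nearest origin server of $o$ is $\rho_{jo}$. All data are non-negative integers, except that a budget may be $\infty$.

The network is \emph{metric} if $d$ is symmetric, $d_{jj}=0$, the triangle inequality holds, and $\rho_{jo}\le\rho_{io}+d_{ij}$. Distinct clients may be at distance zero.

A \emph{placement} $X$ gives each cache a set of objects, whose total length is the \emph{load} of the cache. Let $d_{jo}(X)$ be the distance from $j$ to the nearest replica or server of $o$, and let
$$\cost_j(X)=\sum_o w_{jo}\,l_o\,d_{jo}(X).$$
A placement is \emph{feasible for} a coalition $S\subseteq\M$ if it uses only caches of $S$ and respects their capacities. It has \emph{blow-up} $\beta$ if every cache $j$ has load at most $C_j+\beta$, including the caches with $C_j=0$.

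\emph{Payments for} $S$ are net amounts $t_j\le B_j$, $j\in S$, that sum to zero. A negative amount is an income. An \emph{outcome} $(X,t)$ is a placement together with payments for $\M$.

\begin{definition}
A non-empty coalition $S$ \emph{$\alpha$-blocks} $(X,t)$ if there are a placement $X'$ feasible for $S$ and payments $t'$ for $S$ such that
$$\alpha\,\cost_j(X')+t'_j<\cost_j(X)+t_j\qquad\text{for all }j\in S.$$
The outcome is \emph{$\alpha$-stable} if no coalition $\alpha$-blocks it.
\end{definition}

With zero budgets all payments vanish, and stability says that no group can improve the costs of all its members by a factor larger than $\alpha$. With unlimited budgets it says that $\sum_{j\in S}(\cost_j(X)+t_j)\le\alpha\,OPT(S)$ for all $S$, where $OPT(S)$ is the least total cost that $S$ can achieve alone.

Weights $\theta_S\ge0$ are \emph{balanced} if $\sum_{S\ni j}\theta_S=1$ for all $j$. Summing the last inequality with such weights shows that, with unlimited budgets, an $\alpha$-stable outcome satisfies
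\begin{equation}\label{eq:bal}
\sum_j\cost_j(X)\le\alpha\sum_S\theta_S\,OPT(S).
\end{equation}

A \emph{fractional placement} $y$ has entries $y_{io}\in[0,1]$ and loads $\sum_o l_oy_{io}$. We put
\begin{equation}\label{eq:frac}
d_{jo}(y)=\min\Big\{\sum_i x_id_{ij}+\Big(1-\sum_i x_i\Big)\rho_{jo}\ :\ 0\le x_i\le y_{io},\ \sum_i x_i\le1\Big\}
\end{equation}
and define $\cost_j(y)$ and feasibility as before. This agrees with the earlier definition when $y$ is integral. The function $d_{jo}$ is convex and non-increasing in $y$. On a metric network, $d_{jo}(y)\le d_{io}(y)+d_{ij}$, since $j$ may use the same vector $x$ as $i$.

For $a>0$, let $V_a(S)$ be the set of $u\in\mathbb{R}^S$ such that $u_j\ge a\,\cost_j(y)+t_j$ for all $j\in S$, for some fractional $y$ feasible for $S$ and some payments $t$ for $S$.

\begin{proposition}\label{prop:scarf}
On any network there is a $u\in V_a(\M)$ such that no non-empty $S$ has a vector $u'\in V_a(S)$ with $u'_j<u_j$ for all $j\in S$.
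\end{proposition}
\begin{proof}
Scarf's theorem~\cite{Scarf}, stated for costs, gives this conclusion under three conditions.
\begin{enumerate}
\item Each $V_a(S)$ is closed and upward closed.
\item The vectors $u\in V_a(S)$ with $u_j\le\min V_a(\{j\})$ for all $j\in S$ form a non-empty bounded set.
\item If $\theta$ is balanced and $u|_S\in V_a(S)$ whenever $\theta_S>0$, then $u\in V_a(\M)$.
\end{enumerate}
The set $V_a(S)$ is upward closed and is a projection of a polyhedron, which gives the first condition. The second holds because the members of $S$ can act separately, and because $\sum_{j\in S}u_j\ge0$ on $V_a(S)$.

For the third, let $(y^S,t^S)$ witness $u|_S\in V_a(S)$. Put $y=\sum_S\theta_Sy^S$ and $t_j=\sum_{S\ni j}\theta_St^S_j$. Only coalitions containing $i$ use cache $i$, so $y$ is feasible for $\M$. Also $t_j\le B_j$ and $\sum_jt_j=0$. For each $j$, the placement $y$ dominates the convex combination $\sum_{S\ni j}\theta_Sy^S$. Monotonicity and convexity give $a\,\cost_j(y)+t_j\le u_j$.\qed
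\end{proof}

\section{Rounding for every client}
In this section the network is metric. We first round a family of independent choices, and then express a fractional placement as such a family.

\subsection{Bundles and spare replicas}
A \emph{bundle} $k$ consists of an object $o_k$, a center $c_k\in\M$, and a probability distribution on a set of \emph{options}. Each option has a \emph{range}. An option is either a cache $i$, with range $d_{ic_k}$, or the empty option $\bot$, with a prescribed non-negative range. Choosing cache $i$ puts load $l_{o_k}$ on it. Let $\mu_k$ be the expected range of bundle $k$.

\begin{lemma}\label{lem:bundles}
Given bundles and weights $\omega_{jk}\ge0$, one can compute in polynomial time a placement $X$ and numbers $z_k$, each between $0$ and the largest range in bundle $k$, such that:
\begin{enumerate}
\item[(a)] the load of each cache is at most its expected load plus $3\lm$;
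\item[(b)] for each $k$, either $X$ has a replica of $o_k$ within distance $14z_k$ of $c_k$, or $\bot$ is an option of $k$ and $z_k$ is its range;
\item[(c)] $\sum_k\omega_{jk}z_k\le\sum_k\omega_{jk}(\mu_k+d_{jc_k})$ for every client $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give each client three extra slots of size $\lm$. Let $r_0\ge1$ be at least every range and every distance, and let $r_s=r_0/2^s$. We run stages $s=0,1,\dots$, ending with the first stage in which $r_s<1$. Initially all bundles are \emph{live}. Stage $s$ has three steps.

\smallskip\noindent\emph{Cutting.}
Every option of a live bundle whose range exceeds $r_s$ is \emph{cut}. Its range becomes $r_s$, and from now on it loads no cache. Nothing is cut in stage $0$.

\smallskip\noindent\emph{Rounding.}
Each client $j$ owns two linear forms in the distributions of the live bundles. The first is the expected load they put on cache $j$. The second is the sum, over the live $k$ with $d_{jc_k}\le r_s$, of $\omega_{jk}$ times the current expected range of $k$.

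Move to a vertex of the polytope of all distributions on which these $2M$ forms keep their current values. Every bundle that is now concentrated on one option \emph{retires}. We let $z_k$ be the current range of that option. If the option is a cache and was never cut, we store $o_k$ there.

For each surviving bundle, take two options of positive probability and consider the difference of their coefficient vectors in the $2M$ forms. These differences are linearly independent, since a dependence would let us perturb the vertex in two opposite directions. Their matrix therefore has a non-singular square submatrix containing all the columns. A non-zero term of its determinant assigns to each survivor a distinct form in which it occurs.

Call the owner of that form the \emph{new host} of the survivor. A client is the new host of at most two survivors. The new host of $k$ is within $r_s$ of $c_k$: for a form of the first kind this follows from cutting, and for the second kind from the definition.

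\smallskip\noindent\emph{Moving spares.}
Each survivor $k$ keeps a \emph{spare} replica of $o_k$ in an extra slot of its new host. In stage $0$ we put these spares into empty slots. In a later stage, each survivor already has a spare at its old host, and we must move it without losing the spares of retired bundles. Call a slot \emph{passive} if it is empty or holds the spare of a retired bundle.

Form the bipartite multigraph with one edge per survivor, from its old host to its new host. Its degrees are at most two, so it splits into two matchings. We process these in two rounds. In a round, each spare of the matching is exchanged with the content of a passive slot of its new host, all at the same time.

At the start of either round, a client holds at most two spares of survivors. For the second round, this is because at most one has arrived and at most one has yet to leave. So every client has a passive slot, and the exchanges involve disjoint pairs of slots. The old and the new host of a survivor are at distance at most $r_{s-1}+r_s=3r_s$. Hence the spare of a retired bundle moves by at most $6r_s$ in stage $s$.

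\smallskip
After the last stage, each live bundle has its spare at distance $0$ from its center, and we set $z_k=0$. The placement $X$ consists of the stored objects and all the spares.

For (a), the stored load of a cache plus its expected load from live bundles never increases. The spares add at most $3\lm$.

For (b), let $k$ retire in stage $s$. The claim is clear if its option was never cut. Otherwise $s\ge1$ and $z_k=r_s$, because a cut option is cut again in each later stage. After stage $s-1$ its spare was within $2r_s$ of $c_k$. From then on the spare moves by at most $6\sum_{s'\ge s}r_{s'}\le12r_s$.

For (c), fix $j$. A bundle that is live at the start of a stage $s$ with $d_{jc_k}>r_s$ ends with $z_k\le r_s<d_{jc_k}$. Every other bundle either retires while it is counted in the second form of $j$, or has $z_k=0$. Add to the value of that form the terms $\omega_{jk}z_k$ of the bundles that have retired in this way. This quantity starts at $\sum_k\omega_{jk}\mu_k$ and never increases, which proves (c).

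There are polynomially many stages. Each multiplies the common denominator of the probabilities by a determinant of polynomial bit length, so the running time is polynomial.\qed
\end{proof}

\subsection{From fractional placements to bundles}
\begin{theorem}\label{thm:round}
Given a fractional placement $y$ on a metric network, one can compute in polynomial time a placement $X$ such that $\cost_j(X)\le172\,\cost_j(y)$ for every client $j$, and the load of every cache exceeds its load under $y$ by at most $3\lm$.
\end{theorem}
\begin{proof}
We build bundles for each object $o$ separately. Write $\bar d_j=d_{jo}(y)$ and $\rho_j=\rho_{jo}$. Scan the clients by non-decreasing $\bar d_j$. If an existing center $k$ has $d_{jk}\le4\bar d_j$, attach $j$ to it. Otherwise make $j$ a center, attached to itself. Distinct centers satisfy $d_{kk'}>4\max(\bar d_k,\bar d_{k'})$.

Each center $k$ gets one bundle, also called $k$. Let $R_k$ be the smaller of $\rho_k$ and half the distance to the nearest other center, if there is one. Take an optimal $x$ in~(\ref{eq:frac}) for $k$. Give probability $x_i$ to each cache $i$ with $d_{ik}<R_k$. Give the remaining probability $\delta_k$ to $\bot$, with range $4R_k$. Then
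\begin{equation}\label{eq:delta}
\sum_{i:\,d_{ik}<R_k}x_id_{ik}+\delta_kR_k\le\bar d_k.
\end{equation}
Different centers use disjoint sets of caches, so the expected loads are at most the loads of $y$.

We must prevent all the bundles in a region from choosing $\bot$. Call $k$ \emph{remote} if $R_k<\rho_k$. In that case $R_k>2\bar d_k$, so $\delta_k<1/2$. Call two remote centers \emph{close} if $d_{kk'}\le\frac{12}{5}\min(R_k,R_{k'})$, and take a maximal matching of close centers.

In a matched pair with $\delta_k\le\delta_{k'}$, transfer probability $\delta_k$ from the cache options of $k'$ to the same caches as options of $k$. This is possible since $1-\delta_{k'}>\delta_k$. Remove $\bot$ from bundle $k$, and raise its probability in $k'$ to $\delta_k+\delta_{k'}\le2\delta_{k'}$. The expected loads do not change. All options of $k$ have range at most $\frac32d_{kk'}\le4R_k$. By~(\ref{eq:delta}), every bundle, matched or not, now satisfies $\mu_k\le8\bar d_k$.

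Apply Lemma~\ref{lem:bundles} to the bundles of all objects together. Take $\omega_{jk}=w_{jo}l_o$ if $k$ is the bundle of $o$ to which $j$ is attached, and $\omega_{jk}=0$ otherwise. Part (a) gives the load bound.

We claim that $d_{ko}(X)\le56R_k$ for every center $k$ of $o$. A center that is not remote has a server at distance $R_k$. In a matched pair one bundle has no option $\bot$, so by (b) it has a replica within $21d_{kk'}$. Both centers then have a replica within $22d_{kk'}\le54\min(R_k,R_{k'})$.

For a remote unmatched $k$ we use induction on $R_k$. Its nearest center $k'$ has $d_{kk'}=2R_k$ and $R_{k'}\le R_k$. If $k'$ is matched or not remote, then $d_{ko}(X)\le2R_k+54R_k$. Otherwise $k$ and $k'$ are not close, by maximality, so $R_{k'}<\frac56R_k$. Then $d_{ko}(X)\le2R_k+56R_{k'}\le56R_k$, and the claim follows.

Since $\bot$ has range $4R_k$, the claim and (b) give $d_{ko}(X)\le14z_k$ for every bundle. A client $j$ attached to $k$ has $d_{jk}\le4\bar d_j$ and $\mu_k\le8\bar d_k\le8\bar d_j$. By (c),
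$$\cost_j(X)\le\sum_k\omega_{jk}(d_{jk}+14z_k)\le\sum_k\omega_{jk}(15d_{jk}+14\mu_k),$$
which is at most $(60+112)\,\cost_j(y)$.\qed
\end{proof}

In particular, suppose that each client names a bound on its cost and that some feasible placement meets all the bounds. Linear programming and Theorem~\ref{thm:round} then meet all of them within a factor $172$, with blow-up $3\lm$.

\section{Stable placements on metric networks}
\subsection{Arbitrary budgets}
\begin{theorem}\label{thm:main}
Every metric network, with arbitrary object lengths and budgets, has a $172$-stable outcome with blow-up $3\lm$. For a fixed number of clients, a $173$-stable outcome with the same blow-up can be computed in polynomial time.
\end{theorem}
\begin{proof}
Take $u$ from Proposition~\ref{prop:scarf} with $a=172$, and let $(y,t)$ witness $u\in V_{172}(\M)$. Round $y$ to $X$ by Theorem~\ref{thm:round}. Then $\cost_j(X)+t_j\le u_j$ for all $j$. A coalition that $172$-blocks $(X,t)$ would contradict the choice of $u$.

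Now let $M$ be fixed. The cost of a client in an integral placement is an integer of polynomial bit length. Let $G$ consist of $0$ and the numbers $(173/172)^h$, $h=0,1,\dots$, up to the first one that exceeds all possible costs. By linear programming, list all pairs $(S,g)$ with $g\in G^S$ such that some fractional placement feasible for $S$ gives each $j\in S$ cost at most $g_j$. The list has polynomial size.

Say that $(S,g)$ \emph{excludes} $u\in\mathbb{R}^\M$ if some payments $t'$ for $S$ satisfy $172g_j+t'_j<u_j$ for all $j\in S$. This happens exactly when $\sum_{j\in S}\min(B_j,u_j-172g_j-\eta)\ge0$ for some $\eta>0$, that is, when
$$\sum_{j\in T}(u_j-172g_j)+\sum_{j\in S\setminus T}B_j>0\qquad\text{for all non-empty }T\subseteq S.$$
So the vectors excluded by no listed pair form a closed set, which is a union of faces of an arrangement of polynomially many hyperplanes in $\mathbb{R}^\M$. By Proposition~\ref{prop:scarf}, this set meets $V_{172}(\M)$.

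In fixed dimension the faces can be enumerated in polynomial time. For each face of the set, test by linear programming whether its closure meets $V_{172}(\M)$. This yields a non-excluded $u$ and a witness $(y,t)$, which we round as above. If $S$ could $173$-block the result, then rounding the costs of its placement up to $G$ would give a listed pair that excludes $u$.\qed
\end{proof}

The order of the blow-up is best possible. The example uses the cutting stock instance of Fieldhouse~\cite{Fieldhouse}.

\begin{proposition}
There is a metric network with $22$ clients and unlimited budgets in which no outcome with blow-up less than $\lm/15$ is $\alpha$-stable, for any $\alpha$.
\end{proposition}
\begin{proof}
All clients are at one point, at distance $1$ from the server. Five \emph{hosts} have capacity $30$ and no demand. Each of the other $17$ clients has capacity $0$ and requests an object of its own. Three of these objects have length $15$, five have length $10$, and nine have length $6$.

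A host achieves cost zero together with two clients of the first kind, with three of the second, with five of the third, or alone. Spread total weights $3/2$, $5/3$, $9/5$ and $1/30$ uniformly over these four types of coalition. The totals sum to $5$, so the weights are balanced. By~(\ref{eq:bal}), a stable outcome has cost zero and stores every object.

With blow-up less than $1$, one copy of each object must fit into the five hosts with loads at most $30$. The total length is $149$, so one of these loads is $29$. But $29$ is not a sum of numbers from $\{6,10,15\}$.\qed
\end{proof}

\subsection{Zero and unlimited budgets}
For zero budgets we replace Scarf's theorem by a local rule. Each client $j$ has a multiplier $\lambda_j\ge0$. Write $a^+=\max(a,0)$, and let $r_{jo}$ be the largest $r\le\rho_{jo}$ such that
$$\sum_i\lambda_iw_{io}\,(r-d_{ij})^+\le1.$$
Client $j$ stores the fraction $y_{jo}=\lambda_jw_{jo}r_{jo}\le1$ of object $o$ in its own cache. Let $U_j=\sum_ol_oy_{jo}$ be its load.

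\begin{lemma}\label{lem:local}
For every coalition $S$ and every placement $X'$ feasible for $S$,
$$\sum_{j\in S}\lambda_j\big(\cost_j(y)-5\,\cost_j(X')\big)\le\sum_{j\in S}(C_j-U_j).$$
\end{lemma}
\begin{proof}
Fix $o$ and write $v_j=\lambda_jw_{jo}$, $r_j=r_{jo}$ and $\bar d_j=d_{jo}(y)$. The metric conditions give $r_i\ge r_j-d_{ij}$ for all $i,j$. We first show that every client $p$ satisfies
\begin{equation}\label{eq:star}
\sum_jv_j\,(r_j+\bar d_j-5d_{pj})^+\le1.
\end{equation}
Put $r=r_p$, $x_j=v_j(r-d_{pj})^+$ and $\sigma=\sum_jx_j$. Then $x_j\le y_{jo}$ and $\sigma\le1$, and either $\sigma=1$ or $r=\rho_{po}$. Hence $e=\sum_jx_jd_{pj}+(1-\sigma)r$ satisfies $\bar d_p\le e\le r$. It follows that
$$r_j+\bar d_j-5d_{pj}\le r+e-3d_{pj}.$$
If $r=0$, this proves~(\ref{eq:star}). If $r>0$, then for every $d\ge0$,
$$(r+e-3d)^+\le(r-d)^+\,\frac{r+e-d}{r}.$$
Indeed, both sides vanish for $d\ge r$. For $d<r$ the right side is non-negative and equals $(r+e-d)-d(r+e-d)/r\ge r+e-3d$. So the left side of~(\ref{eq:star}) is at most
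$$\frac1r\sum_jx_j(r+e-d_{pj})=\frac{\sigma(r+e)-e+(1-\sigma)r}{r}=1-\frac{(1-\sigma)e}{r}\le1.$$

Now consider $\sum_{j\in S}v_j(r_j+\bar d_j-5d_{jo}(X'))$. A member served by an origin server contributes at most $0$, since $r_j,\bar d_j\le\rho_{jo}$. By~(\ref{eq:star}), the members served by any one replica contribute at most $1$ together. The sum is therefore at most the number of replicas of $o$ in $X'$. Multiply by $l_o$, sum over $o$, and use that the total load of $X'$ is at most $\sum_{j\in S}C_j$.\qed
\end{proof}

It remains to choose multipliers that fill the caches. Algorithm~\ref{alg} does so by raising them one at a time.

\begin{algorithm}[t]
\ForEach{$j\in\M$}{$\lambda_j\gets C_j/(1+\sum_ow_{jo}l_o\rho_{jo})$\;}
\While{some $j$ has $U_j<C_j$ and $\lambda_j<1$}{
$\lambda_j\gets(1+\varepsilon/N)\lambda_j$\;
recompute the radii, $y$ and the loads\;}
round $y$ to $X$ by Theorem~\ref{thm:round} and output $X$\;
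\caption{Stable placement for zero budgets}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:poly}
On metric networks with any number of clients, one can compute
\begin{enumerate}
\item[(i)] an $860$-stable outcome with blow-up $(3+\varepsilon)\lm$ if all budgets are zero, in time polynomial in the input size and $1/\varepsilon$;
\item[(ii)] a $172$-stable outcome with blow-up $3\lm$ if all budgets are unlimited, in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Initially $U_j\le C_j$ for all $j$. Raising $\lambda_j$ increases no radius. So it increases no other load, and it increases $U_j$ by at most $(\varepsilon/N)U_j\le\varepsilon\lm$. Thus $U_j\le C_j+\varepsilon\lm$ throughout, which gives the blow-up. A multiplier that is ever raised starts at a positive number of polynomial bit length, and it is not raised once it reaches $1$. So there are polynomially many iterations.

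If $\lambda_j\ge1$ then $\cost_j(y)=0$. To see this, let $w_{jo}\ge1$ and use the notation of the last proof with $p=j$. Then $r\le1$, so $x$ is supported at distance $0$ from $j$. If $\sigma<1$, then $r<1$ and $r=\rho_{jo}$ is an integer, so $r=0$. In both cases $\bar d_j\le e=0$.

Suppose that $S$ $860$-blocks $X$ using $X'$. By Theorem~\ref{thm:round}, $\cost_j(y)>5\,\cost_j(X')$ for all $j\in S$. In particular $\lambda_j<1$, and so $U_j\ge C_j$, for all $j\in S$. Lemma~\ref{lem:local} now forces $\lambda_j=0$, and hence $C_j=0$, for all $j\in S$. Then $X'$ is empty and $\cost_j(X')\ge\cost_j(y)$, a contradiction.

(ii) We follow Owen~\cite{Owen}. Let $y$ minimize $\sum_j\cost_j(y)$ over the fractional placements feasible for $\M$. The bounds $y_{io}\le1$ do not affect the optimum. Without them, the dual program maximizes $\sum_j(\sum_oa_{jo}-p_jC_j)$ subject to
$$p\ge0,\qquad a_{jo}\le w_{jo}l_o\rho_{jo},\qquad\sum_j(a_{jo}-w_{jo}l_od_{ij})^+\le p_il_o.$$
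Take an optimal dual solution and put $u_j=172(\sum_oa_{jo}-p_jC_j)$. The amounts $t_j=u_j-172\,\cost_j(y)$ sum to zero by strong duality. The restriction of the dual solution to $S$ is feasible for the dual program of $S$, so $\sum_{j\in S}u_j\le172\,OPT(S)$. Rounding $y$ gives $\cost_j(X)+t_j\le u_j$ for all $j$, so $(X,t)$ is $172$-stable.\qed
\end{proof}

\subsection{Arbitrary budgets and many clients}
\begin{theorem}
For all constants $\alpha\ge1$ and $\beta\ge0$, finding an $\alpha$-stable outcome with blow-up $\beta\lm$ is PPAD-hard: from any such outcome one can recover a solution of a PPAD-complete problem. This holds even on a line, with unit lengths and budgets in $\{0,1\}$.
\end{theorem}
The statement is meant for constants for which an outcome always exists, such as $\alpha\ge172$ and $\beta\ge3$. The recovery below works for all constants.
\begin{proof}
We may assume that $\alpha$ and $\beta$ are integers. Computing a Nash equilibrium of a bimatrix game to inverse polynomial precision is PPAD-complete~\cite{CDT}. By the standard symmetrization and by rounding the payoffs, so is the following problem. Given $K$ in unary and a matrix $A\in[1,2]^{n\times n}$, $n\ge3$, whose entries are multiples of $1/K$, find a probability vector $\pi$ with $\max_g(A\pi)_g-\pi^{T}A\pi\le1/K$.

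Put $\eta=(7\beta n^2+n+2)/C$ and $\eta'=(2n+1)\eta$, where $C$ is the least multiple of $K$ that makes $4\eta'\le1/K$. Let $Z=C^2$ and $H=Z/K\ge C$.

\smallskip\noindent\emph{The instance.}
There are $n$ \emph{buyers} at the point $0$, called zone $0$, with capacity $0$ and budget $1$. Each requests its own ordered list of $Z(5n+3)$ unit objects, so $N=nZ(5n+3)$. Let $Q=\alpha N+n+2$ and $L=Q^{2H+1}$. For $1\le g\le n+1$, zone $g$ is the point $L^g$. The server is in zone $n+1$.

Zone $1$ has $6nC$ \emph{sellers}, and each of the zones $2,\dots,n$ has $5nC$. A seller has capacity $C$, budget $0$ and no demand. Zones $1,\dots,g$ have total capacity $nZ(5g+1)$, and $M\le7n^2C$.

For a buyer $b$, a zone $1\le g\le n$ and an integer \emph{level} $h\in[-H,H]$, define the integer
$$D_{bg}(h)=Z\big(5g+1-[g=b]+A_{gb}\,h/H\big)\in[Z(5g-2),\,Z(5g+3)],$$
where $[g=b]$ is $1$ if $g=b$ and $0$ otherwise. Buyer $b$ \emph{reaches} level $h$ if, for every $g$, its first $D_{bg}(h)$ objects are stored in zones at most $g$. This prescribes a farthest allowed zone for each object, which is $n+1$ if there is no requirement.

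The intervals above overlap only at endpoints. So each object has a zone $g$ and a level $h_0\in[-H,H]$ such that its farthest allowed zone is $g$ for $h\ge h_0$ and $g+1$ for $h<h_0$. Give the object demand $Q^{1-h_0}L^{n+2-g}$. All numbers are integers of polynomial bit length.

Let $\tau_h=L^{n+3}Q^{-h}\ge1$. When served from zone $g+1$, the object costs $Q\tau_{h_0}$. It costs at least $L$ times less from a nearer zone and at least $L$ times more from a farther one. Hence, at any level $h$, it costs at most $\tau_h$ if it is served from an allowed zone and at least $Q\tau_h$ otherwise. So a buyer has cost at most $N\tau_h$ if it reaches level $h$, and at least $Q\tau_h$ if it does not.

\smallskip\noindent\emph{Prices.}
Take an $\alpha$-stable outcome with blow-up $\beta$. Suppose that each buyer $b$ reaches a level $Hz_b$. Counting the objects in zones at most $g$ gives $\sum_bD_{bg}(Hz_b)\le nZ(5g+1)+\beta M$, so
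\begin{equation}\label{eq:supply}
(Az)_g\le1+\eta\qquad\text{for all }g.
\end{equation}
In particular, not all buyers reach level $H$.

The incomes of the sellers are non-negative and sum to at most $n$. The \emph{price} of a zone is the total income of its sellers divided by its capacity. Let $P_g$ be the least price among zones $1,\dots,g$, let $P_{n+1}=0$, and put $q_g=P_g-P_{g+1}\ge0$. Summation by parts gives $Z\sum_gq_g(5g+1)\le1$.

Suppose that buyer $b$ does not reach level $h$. Assign each object that must be cached at this level to a cheapest allowed zone. Zone $1$ receives at most $Z(5n+3)\le6nZ$ objects. Any other zone receives at most $Z(5n+3)-D_{b1}(h)\le5nZ$. So the objects fit. In each zone take as few sellers as needed, poorest first. Their total income is at most $\sum_gq_gD_{bg}(h)+nCP_1$.

If this were less than $1$, buyer $b$ could pay $1$ and raise the income of each of these sellers. The buyer would gain too, since $t_b\ge-n$ and $\alpha N\tau_h+1<Q\tau_h-n$. Stability therefore gives
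$$\sum_gq_g\big(D_{bg}(h)+nC\big)\ge1\ge Z\sum_gq_g(5g+1).$$
Hence $q\ne0$. Rescale $q$ so that its entries sum to $1$, and put $a_b=\sum_gq_gA_{gb}\in[1,2]$. The inequality between the two outer terms becomes
\begin{equation}\label{eq:demand}
a_b\,h/H\ge q_b-n/C\qquad\text{whenever $b$ does not reach $h$.}
\end{equation}

\smallskip\noindent\emph{The equilibrium.}
By~(\ref{eq:demand}), every buyer reaches level $-H$. Let $Hz_b$ be the highest level that $b$ reaches. Then $a_bz_b\ge q_b-\eta$. This is clear if $z_b=1$, and otherwise follows from~(\ref{eq:demand}) at the next level.

Put $z'_b=q_b/a_b$. Then $0\le z'_b\le z_b+\eta$, so~(\ref{eq:supply}) gives $(Az')_g\le1+\eta'$. Also $\sum_gq_g(Az')_g=\sum_ba_bz'_b=1$. Thus
$$\sum_gq_g\big(1+\eta'-(Az')_g\big)=\eta',$$
and all terms are non-negative. Let $\sigma=\sum_bz'_b\in[\frac12,1]$ and $\pi=z'/\sigma$. Since $\pi_g\le2q_g$, we obtain $\max_g(A\pi)_g-\pi^TA\pi\le2\eta'/\sigma\le1/K$.\qed
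\end{proof}

\section{The non-metric problem}
Without the metric assumption, no additive blow-up suffices, and the multiplicative blow-up that is needed is logarithmic.

\begin{theorem}
Every network, with arbitrary budgets, has a $2$-stable outcome in which cache $j$ has load at most $\ln(2M)(8C_j+\lm)$.

Conversely, let $K\ge2$, $\gamma<(K+1)/2$ and $\beta\ge0$. There is a non-metric network with $M=2K+K\binom{2K}{K}$ clients, unit lengths and unlimited budgets in which no outcome with loads at most $\gamma C_j+\beta$ is $\alpha$-stable, for any $\alpha$.
\end{theorem}
\begin{proof}
Take $u$ from Proposition~\ref{prop:scarf} with $a=2$, and a witness $(y,t)$. It suffices to find $X$ with the stated loads and $d_{jo}(X)\le2d_{jo}(y)$ for all $j,o$. If $\rho_{jo}>2d_{jo}(y)$, then by Markov's inequality the caches within $2d_{jo}(y)$ of $j$ hold at least half a unit of $o$.

For each object independently, select every cache $i$ independently with probability $\min(1,2\ln(2M)y_{io})$, and repeat until all clients are served within the required distance. One attempt fails a given client with probability at most $1/(2M)$, so it succeeds with probability at least $1/2$. Cache $i$ thus ends up holding $o$ with probability at most $4\ln(2M)y_{io}$.

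Its load $W_i$ is a sum of independent variables in $[0,\lm]$, with mean at most $4\ln(2M)C_i$. So $\mathbb{E}\,e^{W_i/\lm}\le e^{8\ln(2M)C_i/\lm}$. By Markov's inequality each load exceeds the stated bound with probability at most $1/(2M)$, so a suitable $X$ exists.

For the converse, take $2K$ hosts with capacity $C$ and no demand, and $K$ groups of $C$ objects. For each group and each set $T$ of $K$ hosts, add a client of capacity $0$ with unit demand for the objects of that group. It is at distance $0$ from itself and from the hosts in $T$, and at distance $1$ from all other caches and from the server.

For each host and each group, consider the coalition of that host and all clients of that group whose set $T$ contains it. It achieves cost zero. Every client and every host lies in exactly $K$ of these coalitions, so the weights $1/K$ are balanced. By~(\ref{eq:bal}), a stable outcome has cost zero.

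At most $\beta M$ objects are stored at clients of capacity $0$. Every other object must meet every set $T$, so it is stored on at least $K+1$ hosts. Hence $(KC-\beta M)(K+1)\le2K(\gamma C+\beta)$, which fails for large $C$.\qed
\end{proof}

For $K=2$, this rules out every additive blow-up already with $16$ clients.

\section{Concluding Remarks}
On a metric network without installation costs, room for three more objects in each cache is enough for a placement and payments that no group can improve on by more than a constant factor, whatever the budgets. Such an outcome can be found in polynomial time for a constant number of clients. With at most $\varepsilon\lm$ more room, it can also be found when budgets are all zero or all unlimited. The general case is PPAD-hard.

The least blow-up that allows a constant stability factor lies between $\lm/15$ and $3\lm$, and we do not know whether unit lengths need any blow-up at all. Our rounding may put a spare replica in any nearby cache, so it does not cover the installation costs allowed in~\cite{ABPZ}. Extending the results to such costs is the natural next question.

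\end{document}
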